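# Twice Chance: A Sharp Threshold for Latent Variable Scaling Laws with Unrestricted Family Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent scaling model for large language models (LLMs) describes benchmark scores by beta distributions with a guessing floor. It gives each LLM family a Gaussian latent effect that is independent of compute. We ask what it costs to drop this last assumption. The parameters remain identified with a fixed number of benchmarks and of models per family. They can be estimated uniformly at the rate $N^{-1/2}$ in the number of families if and only if the expected score on every anchor benchmark is at least twice the chance level. Under that condition we give an explicit asymptotically normal estimator. Otherwise the minimax rate is $N^{-\varrho}$ up to logarithmic factors, where $2\varrho<1$ is a ratio of two elliptic integrals. The same threshold governs ratios of loadings, which do not depend on how the family effects are normalized.

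## 1 Introduction

Scaling laws fitted to public leaderboards must separate the gains due to compute from those due to a developer's recipe. The two are unlikely to be unrelated, since developers with better recipes may also train larger models. In the study of production functions this is known as management bias (Mundlak, 1961), and the usual remedy is to leave each producer's efficiency unrestricted.

### 1.1 Motivating Model and Question

Cai et al. (2025) give each LLM family a vector of latent skills and link the skills to benchmark scores through a beta regression. The mean of each score has a known floor, the chance level of the benchmark. Each skill is defined by an *anchor* benchmark that measures that skill alone.

They prove that the marginal maximum likelihood estimator is consistent and asymptotically normal. Their analysis takes the family effects to be Gaussian and independent of compute, and it assumes identifiability. The earlier model of Maia Polo et al. (2024) leaves the family effects free but has no consistency theory.

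The data of Cai et al. contain 285 models from 170 families, so no single family effect is measured precisely. This raises a basic question. *How accurately can the scaling law be learned if the distribution of the family effects is unknown?*

### 1.2 Our Contribution

The answer is determined by the guessing floors of the anchors.

1. All parameters, and the distribution of the family effects, are identified (Theorem 1). For binary responses, by contrast, identification generically fails at every fixed test length (Cui and Xu, 2026).
2. If every anchor is at twice chance or above, an explicit estimator is root-$N$ consistent and asymptotically normal (Theorem 2).
3. If some anchor can fall below twice chance, the minimax rate is polynomially slower, and we find its exact exponent (Theorem 3).
4. Ratios of loadings also suffer a polynomial loss below the threshold, even in arbitrarily small neighborhoods of a given loading matrix (Theorem 4).

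Section 2 presents the model, the estimator and the theorems. Section 3 treats computation, Section 4 gives consequences for leaderboard studies, and Section 5 concludes. Related work and all proofs are in the supplement.

## 2 Methodology

### 2.1 Setup for the Latent Variable Model

We observe $N$ independent and identically distributed families and suppress the family index. A family contains $n$ LLMs with features $x_i=(u_i,z)$, where $u_i$ varies within the family and $z$ does not. Either part may be absent. For example, $z$ could be the log token count when all members share a training corpus. We call $X=(n,x_1,\dots,x_n)$ the design.

Given $X$ and the family effect $\alpha\in\mathbb R^K$, the scores on $J\ge K$ benchmarks are independent, with

$$
Y_{ij}\sim \mathrm{Beta}\{\phi_j\mu_{ij},\ \phi_j(1-\mu_{ij})\},\qquad
\mu_{ij}=\gamma_j+\frac{1-\gamma_j}{1+e^{-\eta_{ij}}},\qquad
\eta_{ij}=\lambda_j^\top(\alpha+\beta^\top x_i)+b_j. \tag{1}
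$$

The chance levels $\gamma_j\in[0,1)$ are known. The first $K$ benchmarks are the anchors, so $\lambda_k=\lambda_{kk}e_k$ with $\lambda_{kk}>0$ for $k\le K$. This is the response model of Cai et al. In place of their Gaussian assumption we require only that

$$
\mathbb E\alpha=0,\qquad \mathbb E z\alpha^\top=0,\qquad \Sigma=\mathbb E\alpha\alpha^\top\ \text{has unit diagonal}. \tag{2}
$$

The effect $\alpha$ may depend on the $u_i$ in any way, as in Hausman and Taylor (1981). If $z$ is absent, (2) is only a normalization. We write $\xi$ for the free entries of $(\Lambda,\beta,b,\phi,\Sigma)$, where $\Lambda=(\lambda_1,\dots,\lambda_J)^\top$.

It is convenient to measure skills by the anchor logits $\zeta_i=(\eta_{i1},\dots,\eta_{iK})^\top$. Split $\beta$ into blocks $\beta_u$ and $\beta_z$, and put $L=\mathrm{diag}(\lambda_{11},\dots,\lambda_{KK})$. Define the *within-family slopes* $h_j=\beta_u\lambda_j$ and the *relative loadings* $\ell_j=L^{-1}\lambda_j$. With $H=(h_1,\dots,h_K)$ and $\ell_{j0}=b_j-\ell_j^\top b_{1:K}$, we have

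$$
\zeta_i=A+H^\top u_i,\qquad \eta_{ij}=\ell_{j0}+\ell_j^\top\zeta_i,\qquad A=b_{1:K}+L\beta_z^\top z+L\alpha. \tag{3}
$$

The population regression of $A$ on $(1,z)$ has coefficients $b_{1:K}$ and $\beta_zL$ and residual covariance $L\Sigma L$. Together with $H$, $(\ell_{j0},\ell_j)$ and $\phi$, these determine $\xi$ through a smooth map. Conversely, every law of $(X,A)$ with a nonsingular residual covariance defines a model satisfying (2).

### 2.2 Estimation

Let $\mathbb E_N$ denote the average over families, and put $t_j=(\ell_{j0},\ell_j)$. Fix $r$ so that all admissible entries of $h_j$ and $t_j$ lie in $[-r+1,r-1]$. To *solve* a sample equation means to minimize the norm of its left side over the cube with sides $[-r,r]$.

**Step 1: slopes and precisions.** For families with $n\ge2$, let $\tilde u=u_1-u_2$ and

$$
\begin{aligned}
D_j(h)&=(1-Y_{1j})(Y_{2j}-\gamma_j)e^{h^\top\tilde u}-(Y_{1j}-\gamma_j)(1-Y_{2j}),\\
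W_j(h)&=(Y_{2j}-\gamma_j)e^{h^\top\tilde u}+1-Y_{2j}.
\end{aligned}
$$

Set $\tilde u$, $D_j$ and $W_j$ to zero when $n=1$. We show in Appendix B.2 that

$$
\mathbb E\{\tilde uD_j(h_j)\}=0,\qquad
\phi_j=-\frac{\mathbb E\{Y_{1j}(1-Y_{1j})W_j(h_j)\}}{\mathbb E\{Y_{1j}D_j(h_j)\}}. \tag{4}
$$

The sample versions define $\hat h_j$ and $\hat\phi_j$.

**Step 2: latent moments.** Let $B_\phi(\mu)=\Gamma(\phi\mu)\Gamma(\phi-\phi\mu)/\Gamma(\phi)$. For a function $g$ holomorphic in a vertical strip, define

$$
U_\phi[g](y)=\frac{\phi}{2\pi\mathrm i}\int_{\sigma-\mathrm i\infty}^{\sigma+\mathrm i\infty}
g(\mu)B_\phi(\mu)\,y^{-\phi\mu}(1-y)^{-\phi(1-\mu)}\,d\mu, \tag{5}
$$

where the line lies in the strip. Lemma 1 shows that $U_\phi[g](Y)$ is exactly unbiased for $g(\mu)$ when $Y$ is beta with mean $\mu$ and precision $\phi$.

The link of anchor $k$ is $f_k(\mu)=\log(\mu-\gamma_k)-\log(1-\mu)$, so that $f_k(\mu_{ik})=\eta_{ik}$. Let $V$ be the constant $1$, a coordinate of $x_1$, or a score $Y_{1j}$ with $j>K$. For $a\in\{0,1,2\}^K$ and $s\in[0,2r]^K$, we estimate

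$$
\mathbb E\Big\{V\prod_{k\le K}\eta_{1k}^{a_k}e^{s_k\eta_{1k}}\Big\}
\quad\text{by}\quad
\mathbb E_N\Big\{V\prod_{k\le K}U_{\hat\phi_k}\big[f_k^{a_k}e^{s_kf_k}\big](Y_{1k})\Big\}. \tag{6}
$$

**Step 3: relative loadings.** For $j>K$ and $\tilde\zeta=(1,\zeta_1^\top)^\top$, the vector $t_j$ is a zero of

$$
\Psi_j(t)=\mathbb E\Big[\tilde\zeta\,e^{r\mathbf 1^\top\zeta_1}\big\{(1-Y_{1j})e^{t^\top\tilde\zeta}-(Y_{1j}-\gamma_j)\big\}\Big]. \tag{7}
$$

Each coordinate of $\Psi_j(t)$ is a linear combination of moments of the form (6). We substitute their estimates and solve for $\hat t_j$.

**Step 4: normalization.** The first two moments of $(A,z)$ are functions of $H$, of moments of $x_1$, and of the moments (6) with $s=0$. Substituting estimates into the map described after (3) gives $\hat\xi$. If any step is undefined, we set $\hat\xi=0$.

### 2.3 Theoretical Properties

We let $N\to\infty$ with all other dimensions fixed. Assumption B.1 in the supplement consists of bounds and rank conditions. In particular, a positive fraction of families must contain at least two models.

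**Theorem 1.** *Under Assumption B.1, the law of $(X,Y)$ determines $\xi$ and the joint law of $(X,\alpha)$.*

For rates we add Assumption B.2, which states that the anchor means lie in given intervals:

$$
\gamma_k<\underline\mu_k\le\mu_{ik}\le\overline\mu_k<1,\qquad k\le K.
$$

Let $\mathcal P$ be the class of laws satisfying both assumptions.

**Theorem 2.**

*(a) The errors of $\hat h_j$ and $\hat\phi_j$ are $O_p(N^{-1/2})$ uniformly over $\mathcal P$.*

*(b) Suppose that $\underline\mu_k\ge2\gamma_k$ for every $k\le K$. Then $\|\hat\xi-\xi\|=O_p(N^{-1/2})$ uniformly over $\mathcal P$. Under each law in $\mathcal P$, $\sqrt N(\hat\xi-\xi)$ converges to a centered normal distribution, and the sandwich estimator of its covariance is consistent.*

The other benchmarks need not be at twice chance, because their scores enter (7) linearly.

**Remark 1.** The factor two has a simple source. Let $p_\mu$ be the beta density with mean $\mu$ and precision $\phi$. Whenever $0<2\mu'-\mu<1$,

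$$
\int p_{\mu'}^2/p_\mu=B_\phi(2\mu'-\mu)B_\phi(\mu)/B_\phi(\mu')^2.
$$

If $\gamma<\mu<2\gamma$, this stays bounded as $\mu'\downarrow\gamma$, while the corresponding skill tends to $-\infty$. By the Cauchy–Schwarz inequality, every unbiased estimator of the skill then has infinite variance at $\mu$.

Biased estimators cannot restore the parametric rate. For an anchor with $\underline\mu_k<2\gamma_k$, drop the index $k$ and define

$$
\tau(\mu)=\tan\frac{\pi(\mu-\underline\mu/2)}{1+\overline\mu-\underline\mu},\qquad
\mathcal I(a)=\int_a^{\tau(\underline\mu)}\frac{dt}{\sqrt{\{\tau(\underline\mu)^2-t^2\}\{\tau(\overline\mu)^2-t^2\}}},\qquad
\varrho_k=\frac{\mathcal I\{\tau(\gamma)\}}{2\,\mathcal I(0)}. \tag{8}
$$

Then $0<\varrho_k<1/2$. Put $\varrho_k=1/2$ for the other anchors, and let $\varrho=\min_k\varrho_k$.

We say that a quantity *cannot be estimated faster than* $r_N$ over a class if the following holds for some $c>0$ and all large $N$. Every estimator errs by at least $cr_N$, with probability at least $1/3$, under some law in the class.

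**Theorem 3.** *Suppose that $\varrho=\varrho_k<1/2$.*

*(a) The estimator $\tilde\xi$ of Section 3.2 satisfies $\|\tilde\xi-\xi\|=O_p\{N^{-\varrho}(\log N)^{K-1}\}$ uniformly over $\mathcal P$.*

*(b) The intercept $b_k$ cannot be estimated faster than $N^{-\varrho}(\log N)^{-2}$, even over the laws in $\mathcal P$ with $\alpha$ independent of $X$. The same bound holds for each coefficient of $z$ in skill $k$, even over the laws in $\mathcal P$ with $\mathbb E(\alpha\mid X)=0$.*

The exponent does not involve the precisions $\phi_j$. The proof also shows that repeating the weak anchor any fixed number of times changes only the power of the logarithm in the lower bound.

### 2.4 Relative Loadings

The parameters in Theorem 3(b) are defined through moments of the family effect, so one might suspect that the threshold is an artifact of (2). The relative loadings do not depend on (2), and they obey the same threshold.

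**Theorem 4.** *Let $J>K$ and $k\le K$. Consider a model of the form (1) and (3) with the following properties.*

*(i) The pair $(X,A_{-k})$ takes finitely many values, and $A_k$ is independent of it and uniform on an interval $I=[s_0,s_1]$.*

*(ii) All $\ell_{jk}$ are nonnegative. If $\ell_{jk}>0$, then $\mu_{ij}<2\gamma_j$ for all $i$ whenever $A_k=s_0$.*

*(iii) $Hv=0$ for some $v\in\mathbb R^K$ with $v_k=1$.*

*For $\varepsilon>0$, let $\mathcal N_\varepsilon$ consist of the laws obtained by moving each $\ell_j$, $j>K$, by at most $\varepsilon$, and multiplying the conditional density of $A_k$ by a function with values in $[1/2,3/2]$. Then there is $\kappa>0$ such that $\ell_{Jk}$ cannot be estimated faster than $N^{-1/(2+\kappa)}$ over $\mathcal N_\varepsilon$.*

Condition (iii) cannot be dropped. If it fails, then $e_k$ lies in the row space of $H$, and $h_J=H\ell_J$ determines $\ell_{Jk}$ from the slopes of Theorem 2(a).

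**Corollary 1.** *The parameter $\xi$ is estimable at rate $N^{-1/2}$ uniformly over $\mathcal P$ if and only if $\underline\mu_k\ge2\gamma_k$ for all $k\le K$. If $J>K$, the same equivalence holds for the relative loadings.*

## 3 Computation

### 3.1 Anchors at Twice Chance or Above

The transforms in (6) are one-dimensional integrals with exponentially decaying integrands. Any $\sigma\in(\gamma_k,1)$ gives the same value, so $\hat\xi$ does not use $\underline\mu_k$ or $\overline\mu_k$. No integration over the family effect is needed.

### 3.2 Anchors below Twice Chance

Let

$$
S_k=\{\mu\in\mathbb C:\ \underline\mu_k/2<\operatorname{Re}\mu<(1+\overline\mu_k)/2\},
$$

and let $\mathcal E_R$ be the open ellipse with foci $\pm1$ whose semiaxes sum to $R$. Lemma 2 constructs a conformal map $\chi_k:S_k\to\mathcal E_{R_k}$ that sends $[\underline\mu_k,\overline\mu_k]$ onto $[-1,1]$. For means in these intervals, expand in Chebyshev polynomials $T_m$:

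$$
\prod_k f_k(\mu_k)^{a_k}e^{s_kf_k(\mu_k)}=\sum_{\mathbf m\in\mathbb N_0^K}C_{\mathbf m}(a,s)\prod_kT_{m_k}\{\chi_k(\mu_k)\}.
$$

Write $R^{\mathbf m}=\prod_kR_k^{m_k}$. The estimator $\tilde\xi$ follows Steps 1–4, with the estimate in (6) replaced by

$$
\sum_{\mathbf m:\,R^{\mathbf m}\le\sqrt N}C_{\mathbf m}(a,s)\ \mathbb E_N\Big\{V\prod_kU_{\hat\phi_k}[T_{m_k}\circ\chi_k](Y_{1k})\Big\}. \tag{9}
$$

## 4 Applications to Leaderboard Studies

This section draws consequences from the theorems. We have not refitted any data.

**Choosing anchors.** Cai et al. use MATH, IFEval, HellaSwag and BBH. The first two are open-ended, so $\gamma_k=0$ and the threshold is met automatically. A four-option benchmark such as HellaSwag meets it when every model has expected accuracy at least $50\%$. A two-option benchmark such as Winogrande never does. For $\gamma=1/4$ and $\overline\mu=0.9$, formula (8) gives the following exponents.

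| Lowest expected accuracy $\underline\mu$ | 0.26 | 0.30 | 0.40 | 0.50 or more |
|---|---|---|---|---|
| Exponent $\varrho$ | 0.13 | 0.27 | 0.42 | 0.50 |

Any $K$ benchmarks with linearly independent loadings become anchors after a linear change of skills, and the two parameterizations are smooth functions of each other. One can therefore estimate with benchmarks that meet the threshold, if $K$ such benchmarks exist, and report the results in terms of more interpretable anchors.

**Allocating compute.** Suppose that all compute features belong to $u_i$. The allocation that maximizes skill $k$ then depends only on $h_k$, which Theorem 2(a) estimates at the parametric rate whatever the chance levels.

**More skills than features.** Cai et al. fit four skills with three compute features. In that case $H$ has a null vector, so condition (iii) of Theorem 4 holds for at least one skill.

## 5 Conclusion and Future Work

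Gaussian family effects are not needed to identify the scaling model. Dropping them preserves the parametric rate exactly when the anchors are at twice chance or above.

Several limitations remain. The rate theorems assume bounded skills, although Theorem 1 does not. We do not claim that $\hat\xi$ is efficient. Our constants depend on the precisions, so the loss below the threshold may appear only in large samples when scores are very precise. Theorem 3 leaves a logarithmic gap. For the relative loadings we have located the threshold and proved a polynomial loss below it, but their exact exponent is open.

## 6 Significance Statement

Leaderboard scaling laws can credit compute for gains that come from better engineering. We show how to estimate them without specifying how engineering quality is distributed across developers. The usual rate of convergence is retained under a simple rule: measure each skill with a benchmark on which every model is expected to score at least twice as well as random guessing.

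---

# Supplement

## A Related Work

### Latent Variable Models with Unknown Latent Distributions

Ma and Genton (2010) derive estimating equations for generalized linear latent variable models with an unspecified latent distribution. Their construction rests on a sufficiency property of natural parameters that are linear in the latent variables. In (1) the natural parameter $\phi_j\mu_{ij}$ is nonlinear in $\alpha$.

For binary responses, Cui and Xu (2026) show that exact identification fails and that the ambiguity shrinks as the number of items grows. Our results hold for a fixed number of benchmarks. Beta mixtures with free precisions are also not identified (Nguyen and Gupta, 2026), which is why Step 1 obtains the precisions from pairs of models.

The first equation in (4) adapts the conditional logit argument (Chamberlain, 1980) to fractional scores. Equations (4) and (7) are instances of functional differencing (Bonhomme, 2012). Chamberlain (2010) shows that identified slopes in binary panels can have zero information. Theorem 4 gives a polynomial loss, governed by the range of the latent variable under a fixed link.

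### Analytic Methods for Mixtures

Unbiased estimation by Laplace inversion goes back to Washio et al. (1956). Its use in estimating equations follows Stefanski (1989) and Nakamura (1990). Truncating a Chebyshev series at logarithmic degree is familiar from analytic extrapolation (Demanet and Townsend, 2019).

The closest methods are those of Polyanskiy et al. (2017) and Polyanskiy and Wu (2019), the latter building on Donoho and Liu (1991). They combine duality and complex analysis to find transitions between parametric and slower rates for linear functionals of a mixing distribution with a known kernel. Theorem 3 is in that tradition. Theorem 4 concerns a parameter of the kernel itself and needs a further argument, based on the complex periods of the logistic function.

To our knowledge, the twice-chance threshold, the exponent (8) and Theorem 4 are new.

## B Proofs of Theorems 1–4

### B.1 Assumptions

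**Assumption B.1.** Conditions (1) and (2) hold, and for a constant $M$:

(a) $n\le M$, $\|x_i\|_\infty\le M$ and $\mathbb P(n\ge2)\ge1/M$;

(b) the eigenvalues of $\mathbb E\tilde u\tilde u^\top$, $\operatorname{Var}(z)$, $\Sigma$ and $\operatorname{Var}(\zeta_1)$ are at least $1/M$;

(c) $\|\xi\|_\infty\le M$, and all $\phi_j$ and $\lambda_{kk}$ are at least $1/M$.

**Assumption B.2.** For constants $\gamma_k<\underline\mu_k<\overline\mu_k<1$, we have $\mu_{ik}\in[\underline\mu_k,\overline\mu_k]$ almost surely for all $i$ and all $k\le K$.

In the lower bounds, $M$ is any sufficiently large constant. The letters $c,C$ denote positive constants that do not depend on $N$ or on the law within the class considered. Under both assumptions, all $\eta_{ij}$ are uniformly bounded.

We use two standard results.

*Le Cam's bound* (Tsybakov, 2009, Chapter 2). Suppose that $\chi^2(P'\|P)\le1/(5N)$ and that a parameter differs by $\delta$ between $P$ and $P'$. Then every estimator based on $N$ observations errs by at least $\delta/2$ with probability at least $1/3$ under one of the two laws.

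*The two-constants theorem* (Ransford, 1995, Section 4.3), in the following form. Let $\Omega\subset\mathbb C$ be a bounded domain containing a nondegenerate closed segment $I$ and a compact set $\mathcal C$. There is $\kappa_0\in(0,1]$ such that every bounded holomorphic $F$ on $\Omega$ satisfies

$$
\sup_{\mathcal C}|F|\le\big(\sup_I|F|\big)^{\kappa_0}\big(\sup_\Omega|F|\big)^{1-\kappa_0}.
$$

### B.2 Proof of Theorem 1

Write $\mathbb E_*$ and $\operatorname{Var}_*$ for moments given $(X,\alpha)$, and suppose that $n\ge2$. Since $e^{\eta_{ij}}=(\mu_{ij}-\gamma_j)/(1-\mu_{ij})$ and $\eta_{1j}-\eta_{2j}=h_j^\top\tilde u$, conditional independence gives $\mathbb E_*D_j(h_j)=0$. The map $h\mapsto\mathbb E\{\tilde uD_j(h)\}$ has Jacobian

$$
\mathbb E\big\{\tilde u\tilde u^\top(1-\mu_{1j})(\mu_{2j}-\gamma_j)e^{h^\top\tilde u}\big\}, \tag{10}
$$

which is positive definite for every $h$. Hence $h_j$ is its only zero.

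The variable $D_j$ is affine in $Y_{1j}$ with slope $-W_j$. Therefore, at $h_j$,

$$
\mathbb E_*(Y_{1j}D_j)=\mathbb E_*\{(Y_{1j}-\mu_{1j})D_j\}=-\operatorname{Var}_*(Y_{1j})\,\mathbb E_*W_j<0.
$$

A beta variable satisfies $\mathbb E\{Y(1-Y)\}=\phi\operatorname{Var}(Y)$. This proves (4) and identifies $\phi_j$.

Next, $\mathbb E_*Y_{1j}^m=\prod_{i=0}^{m-1}(\phi_j\mu_{1j}+i)/(\phi_j+i)$ is a known polynomial in $\mu_{1j}$ of exact degree $m$. All mixed moments of $(\mu_{11},\dots,\mu_{1J})$ given $X$ are thus identified. This vector is bounded, so its conditional law is identified, and hence so is the law of $(X,\eta_{11},\dots,\eta_{1J})$.

Regressing $\eta_{1j}$ on $\tilde\zeta$ gives $t_j$. The law of $(X,A)$ follows from $A=\zeta_1-H^\top u_1$. The map after (3) then gives $\xi$ and the law of $(X,\alpha)$. ∎

### B.3 Auxiliary Lemmas

Fix an anchor and drop its index. Put $E=[\underline\mu,\overline\mu]$, and let $S$ be the strip of Section 3.2. For $g$ holomorphic on $S$ and real on the real axis, define

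$$
\|g\|=\sup_{\mu\in S\setminus\mathbb R}\frac{|g(\mu)|}{1+|\operatorname{Im}\mu|^{-1/4}}.
$$

**Lemma 1.** *Let $\|g\|<\infty$, and let $Y$ be beta with mean $\mu\in E$ and precision $\phi\in[1/M,M]$. Then*

$$
\mathbb E\,U_\phi[g](Y)=g(\mu),\qquad \mathbb E\,U_\phi[g](Y)^2\le C\|g\|^2,
$$

$$
\mathbb E\sup_{|\phi'-\phi|\le\phi/2}\big\{|U_{\phi'}[g](Y)|+|\partial_{\phi'}U_{\phi'}[g](Y)|\big\}\le C\|g\|.
$$

**Proof.** Stirling's formula gives $|B_\phi|+|\partial_\phi B_\phi|\le Ce^{-c|\operatorname{Im}\mu|}$ on $S$, uniformly for $\phi$ in compact subsets of $(0,\infty)$. Hence $gB_\phi$ has $L^1$ and $L^2$ norms at most $C\|g\|$ on every vertical line in $S$. By Cauchy's theorem, (5) does not depend on $\sigma$.

Let $\sigma\downarrow\underline\mu/2$ when $y\le1/2$, and let $\sigma\uparrow(1+\overline\mu)/2$ otherwise. This gives

$$
|U_{\phi'}[g](y)|+|\partial_{\phi'}U_{\phi'}[g](y)|
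\le C\|g\|\,\big[1+|\log\{y(1-y)\}|\big]\,y^{-\phi'\underline\mu/2}(1-y)^{-\phi'(1-\overline\mu)/2}.
$$

For $\phi'=3\phi/2$, the right side has expectation at most $C\|g\|$. This proves the third claim.

Put $w=\log\{y/(1-y)\}$ and $G(w)=(1-y)^\phi U_\phi[g](y)$. Then

$$
G(w)e^{\phi\sigma w}=\frac{\phi}{2\pi}\int (gB_\phi)(\sigma+\mathrm it)\,e^{-\mathrm i\phi tw}\,dt. \tag{11}
$$

In the variable $w$, the beta density is $e^{\phi\mu w}(1+e^w)^{-\phi}/B_\phi(\mu)$. Thus $\mathbb E\,U_\phi[g](Y)=\int G(w)e^{\phi\mu w}dw/B_\phi(\mu)$. This equals $g(\mu)$ by Fourier inversion of (11) at $\sigma=\mu$.

Finally,

$$
\mathbb E\,U_\phi[g](Y)^2=\frac1{B_\phi(\mu)}\int G^2e^{\phi\mu w}(1+e^w)^\phi\,dw
\le C\int G^2\big\{e^{\phi\mu w}+e^{\phi(1+\mu)w}\big\}\,dw.
$$

By Plancherel's theorem and (11), $\int G^2e^{2\phi\sigma w}dw\le C\|g\|^2$ for every real $\sigma\in S$. Fatou's lemma extends this to the two endpoints. Taking $\sigma=\mu/2$ and $\sigma=(1+\mu)/2$ proves the second claim. ∎

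**Lemma 2.** *There are $R>1$ and a conformal bijection $\chi:S\to\mathcal E_R$, real and increasing on the real axis, with $\chi(E)=[-1,1]$. If $\underline\mu<2\gamma$, then $\chi(\gamma)=-(\rho+\rho^{-1})/2$ with $\rho=R^{2\varrho_k}$.*

**Proof.** With $\tau$ as in (8), the function $\tau^2$ maps the upper half of $S$ conformally onto the upper half-plane. It sends

$$
\underline\mu/2,\ \ \underline\mu,\ \ \overline\mu,\ \ (1+\overline\mu)/2
\qquad\text{to}\qquad
0,\ \ \tau(\underline\mu)^2,\ \ \tau(\overline\mu)^2,\ \ \infty.
$$

The Schwarz–Christoffel integral of $[x\{x-\tau(\underline\mu)^2\}\{x-\tau(\overline\mu)^2\}]^{-1/2}$ maps the half-plane onto a rectangle whose vertices are the images of these four points. Normalize the composite map $F$ by a similarity so that the vertices are, in order, $\mathrm i\log R$, $0$, $\pi$ and $\pi+\mathrm i\log R$. This defines $R$.

Then $\chi=-\cos F$ maps the upper half of $S$ onto the upper half of $\mathcal E_R$, and the real segment onto the major axis. Schwarz reflection extends it to $S$.

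If $\underline\mu/2<\gamma<\underline\mu$, then $F(\gamma)=\mathrm i\log\rho$ for some $\rho\in(1,R)$. The substitution $x=t^2$ gives $\log\rho/\log R=\mathcal I\{\tau(\gamma)\}/\mathcal I(0)$. ∎

Let $\Pi$ be the image on $E$ of the arcsine law under $\chi^{-1}$, and put $[g]_m=\int g\,T_m(\chi)\,d\Pi$. We regard functions of $\mu$ as functions of $w$ through $\chi(\mu)=(w+w^{-1})/2$.

Suppose that $g$ is holomorphic on $\chi^{-1}(\mathcal E_{R'})$, where $1<R'\le R$. Then $[g]_m$ is the coefficient of $w^m$ in its Laurent series on $1/R'<|w|<R'$. Consequently,

$$
g=[g]_0+2\sum_{m\ge1}[g]_mT_m(\chi)\ \text{ on }E,\qquad
|[g]_m|\le (R')^{-m}\sup_{\chi^{-1}(\mathcal E_{R'})}|g|. \tag{12}
$$

**Lemma 3.** *Let $\underline\mu<2\gamma$.*

*(a) Uniformly in $a\in\{0,1,2\}$ and $s\in[0,2r]$, we have $|[f^ae^{sf}]_m|\le C\rho^{-m}$.*

*(b) If $g$ is holomorphic on $S$, then $[gf]_m=(-1)^{m+1}m^{-1}\rho^{-m}\{g(\gamma)+o(1)\}$.*

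**Proof.** The function $(\mu-\gamma)/[(1-\mu)\{\chi(\mu)-\chi(\gamma)\}]$ is holomorphic and has no zeros on $S$, so it has a holomorphic logarithm. Moreover,

$$
\chi(\mu)-\chi(\gamma)=\frac\rho2\Big(1+\frac w\rho\Big)\Big(1+\frac1{\rho w}\Big).
$$

Hence $f=\log(1+w/\rho)+\varphi(w)$, with $\varphi$ holomorphic on $1/\rho<|w|<R$.

Since $s\ge0$, it follows that $|f^ae^{sf}|\le C(1+|\log|1+w/\rho||)^2$ for $1\le|w|<\rho$. The averages of this bound over circles stay bounded as $|w|\uparrow\rho$. Cauchy's formula gives (a).

For (b), write

$$
gf=g(\gamma)\log(1+w/\rho)+\big[\{g-g(\gamma)\}\log(1+w/\rho)+g\varphi\big].
$$

The factor $g-g(\gamma)$ vanishes at $w=-\rho$. The bracket is therefore continuous on $1\le|w|\le\rho$ and absolutely continuous on $|w|=\rho$. Its coefficients are $o(m^{-1}\rho^{-m})$, by integration by parts and the Riemann–Lebesgue lemma. The first term gives the stated leading order. ∎

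### B.4 Proof of Theorem 2

We use two elementary inequalities on a cube $\mathcal Q\subset\mathbb R^d$. First, applying the fundamental theorem of calculus in each coordinate gives, for smooth $F$,

$$
\sup_{\mathcal Q}|F|\le C\sum_{e\in\{0,1\}^d}\int_{\mathcal Q}|\partial^eF|. \tag{13}
$$

Second, suppose that $\Psi(t_0)=0$ and that the Jacobian of $\Psi$ is symmetric with eigenvalues at least $c$ on $\mathcal Q$. If $\hat t$ minimizes $\|\hat\Psi\|$ over $\mathcal Q$, then

$$
c\|\hat t-t_0\|\le\|\Psi(\hat t)\|\le2\sup_{\mathcal Q}\|\hat\Psi-\Psi\|. \tag{14}
$$

**Part (a).** The summands in Step 1 and their derivatives in $h$ are bounded. By (13), their sample means have error $O_p(N^{-1/2})$ uniformly in $h$. Over $\mathcal P$, the eigenvalues of (10) and the absolute value of the denominator in (4) are bounded below. The claim follows from (14) and (4).

**The rate in part (b).** For functions $g_1,\dots,g_K$ of finite norm, put

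$$
\mathcal R(g)=\mathbb E_N\Big\{V\prod_kU_{\hat\phi_k}[g_k](Y_{1k})\Big\}-\mathbb E\Big\{V\prod_kg_k(\mu_{1k})\Big\}.
$$

Let $\mathcal A_Q$ be the event $\|\hat\phi-\phi\|\le QN^{-1/2}$. By part (a), its probability is uniformly close to one for large $Q$. We claim that, for all large $N$,

$$
\mathbb E\{1_{\mathcal A_Q}|\mathcal R(g)|\}\le C(1+Q)N^{-1/2}\prod_k\|g_k\|. \tag{15}
$$

Indeed, $V$ is bounded, and $V,Y_{11},\dots,Y_{1K}$ are conditionally independent. With $\phi$ in place of $\hat\phi$, Lemma 1 shows that $\mathcal R(g)$ is centered with variance at most $CN^{-1}\prod_k\|g_k\|^2$. The effect of substituting $\hat\phi$ is bounded by the mean value theorem and the third claim of Lemma 1. This proves (15), without using the threshold condition.

Now let $\underline\mu_k\ge2\gamma_k$. Then $f_k$ is holomorphic on $S_k$, where

$$
|\operatorname{Im}f_k|<\pi,\qquad c\min(1,|\operatorname{Im}\mu|)\le|e^{f_k}|\le C.
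$$

Thus $\|f_k^ae^{sf_k}\|\le C$ for $a\le3$ and $s\in[0,2r]$. Differentiation in $s_k$ raises $a_k$ by one and commutes with (5). By (13) and (15), the errors in (6) are $O_p(N^{-1/2})$ uniformly in $s$.

The conditional mean of the expression in braces in (7) vanishes at $t_j$. The Jacobian of $\Psi_j$ is

$$
\mathbb E\big\{\tilde\zeta\tilde\zeta^\top(1-\mu_{1j})e^{r\mathbf 1^\top\zeta_1+t^\top\tilde\zeta}\big\},
$$

and its eigenvalues are bounded below on the cube. Hence (14) gives $\hat t_j-t_j=O_p(N^{-1/2})$. The map in Step 4 is uniformly Lipschitz near the true values, which proves the rate.

**The limit in part (b).** Stack the $h_j$, the $\phi_j$, the $t_j$ and the moments used in Step 4 into a vector $\vartheta$. Let $\psi(\vartheta)$ be the corresponding estimating function for one family, with the denominator in (4) cleared.

At the true value, $\psi$ is centered and square integrable. It is continuously differentiable nearby, and by Lemma 1 its derivative has an integrable envelope $Z$. The expected derivative is block triangular. Its diagonal blocks are (10), $\mathbb E(Y_{1j}D_j)$, the Jacobians of the $\Psi_j$, and minus the identity. It is therefore nonsingular.

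By the uniform law of large numbers, the sample derivative converges uniformly near $\vartheta$. With probability tending to one, each minimizer is then interior and has a nonsingular sample Jacobian, so it is an exact zero. A Taylor expansion gives

$$
\sqrt N(\hat\vartheta-\vartheta)=-(\mathbb E\,\partial\psi)^{-1}\sqrt N\,\mathbb E_N\psi(\vartheta)+o_p(1).
$$

The central limit theorem and the delta method yield asymptotic normality of $\hat\xi$.

Integrability of $Z$ implies that its maximum over the sample is $o_p(N)$, so $\mathbb E_NZ^2=o_p(N)$. With probability tending to one,

$$
\mathbb E_N\|\psi(\hat\vartheta)-\psi(\vartheta)\|^2\le\|\hat\vartheta-\vartheta\|^2\,\mathbb E_NZ^2=o_p(1).
$$

This proves consistency of the sandwich estimator. ∎

### B.5 Proof of Theorem 3

**Part (a).** For every anchor, $|[f_k^ae^{sf_k}]_m|\le CR_k^{-2\varrho m}$. Below the threshold this follows from Lemma 3(a). For the other anchors it follows from (12) with $R'=R_k^{2\varrho}<R_k$. Hence $|C_{\mathbf m}(a,s)|\le C(R^{\mathbf m})^{-2\varrho}$ uniformly in $(a,s)$.

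We have $|T_m\circ\chi_k|\le1$ on $[\underline\mu_k,\overline\mu_k]$ and $\|T_m\circ\chi_k\|\le R_k^m$. By (15), the supremum over $s$ of the error of (9) has expectation on $\mathcal A_Q$ at most

$$
\frac{C(1+Q)}{\sqrt N}\sum_{R^{\mathbf m}\le\sqrt N}(R^{\mathbf m})^{1-2\varrho}
+C\sum_{R^{\mathbf m}>\sqrt N}(R^{\mathbf m})^{-2\varrho}.
$$

At most $C(1+i)^{K-1}$ indices satisfy $e^i\le R^{\mathbf m}<e^{i+1}$. Since $0<2\varrho<1$, both terms are $O\{N^{-\varrho}(\log N)^{K-1}\}$. Steps 3 and 4 preserve this rate, as in Appendix B.4.

**Part (b).** *Construction.* Take $n=2$, and let the coordinates of $u_1,u_2,z$ be independent random signs. Set $H=0$ and all precisions equal to a fixed $\phi$. Let the coordinates of $A_{-k}$ be nondegenerate, within their allowed ranges, and independent of each other and of $(X,A_k)$.

Let each non-anchor benchmark either have $\ell_{jk}=0$ or be a copy of anchor $k$. Then $\nu$ scores share the mean $\mu=f_k^{-1}(A_k)$, and the other scores do not involve $A_k$. Without copies, $\nu=2$.

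Drop the anchor index from $f$, $\chi$ and $R$, and define

$$
G_0=\tfrac13\big(\delta_{\underline\mu}+\delta_{\overline\mu}+\Pi\big),\qquad
\Delta=c_0\big\{B_\phi^\nu\,T_m(\chi)\,\Pi-[B_\phi^\nu]_m\,G_0\big\}.
$$

The signed measure $\Delta$ has total mass zero. For a small $c_0$ not depending on $m$, we have $|\Delta|\le G_0/2$.

Under $P$, let $\mu\sim G_0$ independently of $X$. Under $P'$, let the law of $\mu$ given $X$ be $G_0+\Delta$ for the first claim. For the second claim let it be $G_0+z_1\Delta$, where $z_1$ is the coordinate of $z$ in question.

The conditional variance of $A_k$ is bounded above and below, so these laws belong to $\mathcal P$ for large $M$. In the first case $\alpha$ is independent of $X$, and $b_k$ changes by $\int f\,d\Delta$. In the second case $\mathbb E(\alpha\mid X)=0$, and the coefficient of $z_1$ changes from zero to $\lambda_{kk}^{-1}\int f\,d\Delta$.

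*Separation.* The function $B_\phi$ is bounded on $S$, so $[B_\phi^\nu]_m=O(R^{-m})$ by (12). Lemma 3(b) then gives, for large $m$,

$$
\Big|\int f\,d\Delta\Big|\ge c\,m^{-1}\rho^{-m}. \tag{16}
$$

*Divergence.* For $y\in(0,1)^\nu$, put

$$
\mathsf k_\mu(y)=\prod_{i\le\nu}y_i^{\phi\mu-1}(1-y_i)^{\phi(1-\mu)-1},\qquad
q=\int\mathsf k_\mu B_\phi(\mu)^{-\nu}\,dG_0,\qquad
F_m=\int\mathsf k_\mu T_m(\chi)\,d\Pi.
$$

In both cases,

$$
\chi^2(P'\|P)=c_0^2\int\frac{(F_m-[B_\phi^\nu]_m\,q)^2}{q}\le C\int\frac{F_m^2}{q}+CR^{-2m}.
$$

We bound $F_m^2/q$ in two ways. Since $\Pi\le3G_0$, we have $F_m^2/q\le Cq$. Also, $|\mathsf k_\mu|=\mathsf k_{\operatorname{Re}\mu}$ is monotone in $\operatorname{Re}\mu$, so (12) gives

$$
|F_m|\le R^{-m}\max\{\mathsf k_{\underline\mu/2},\ \mathsf k_{(1+\overline\mu)/2}\}.
$$

The atoms of $G_0$ ensure that $q\ge c(\mathsf k_{\underline\mu}+\mathsf k_{\overline\mu})$. Therefore

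$$
\frac{F_m^2}{q}\le CR^{-2m}(\mathsf k_0+\mathsf k_1)\le CR^{-2m}\prod_i\frac1{y_i(1-y_i)}.
$$

Use this bound on $[\epsilon,1-\epsilon]^\nu$. Use the first bound on the complement, whose $q$-measure is at most $C\epsilon^c$. Choosing $\epsilon^c=R^{-2m}$ yields

$$
\chi^2(P'\|P)\le Cm^\nu R^{-2m}.
$$

Let $m$ be the smallest positive integer for which the right side is at most $1/(5N)$. Then $m\asymp\log N$ and $R^m\asymp\sqrt N(\log N)^{\nu/2}$. Since $\rho=R^{2\varrho}$, the separation (16) is at least

$$
cN^{-\varrho}(\log N)^{-1-\nu\varrho}.
$$

Le Cam's bound with $\nu=2$ proves the theorem. General $\nu$ gives the statement about repeated anchors. ∎

### B.6 Proof of Theorem 4

The idea is as follows. With rational loadings, the model is periodic in the imaginary direction of the skill. If one loading is slightly off a rational value, moving through a period has the same effect as shifting that benchmark's logit. A statistic that is insensitive to the skill must therefore be insensitive to the loading. Condition (ii) keeps its expectation bounded along a path through the period.

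**Step 1: reduction.** Replace each positive $\ell_{jk}$, $j>K$, by a positive rational within $\varepsilon/2$, close enough to preserve (ii). Let $Q$ be a common denominator.

Condition on one value of $(X,A_{-k})$ and write $s=A_k$. There are finitely many such values, so all constants below can be chosen in common.

Let $\mu_{ij}(s,t)$ and $p_{s,t}(y)$ be the means and the joint density of the scores when $t$ is added to every $\eta_{iJ}$. Their formulas extend to complex arguments and have period $2\pi\mathrm iQ$ in $s$.

By (iii), replacing $\ell_J$ by $\ell_J+\delta v$ adds $\delta v^\top\zeta_i=\delta(s+a)$ to every $\eta_{iJ}$, where $a=v_{-k}^\top A_{-k}$. Let $G_0$ be uniform on $I$, and let $\mathcal G$ be the convex set of probability measures with $G_0/2\le G\le3G_0/2$. The densities to be compared are

$$
q_{\delta,G}=\int p_{s,\delta(s+a)}\,dG(s).
$$

**Step 2: analytic continuation.** For a small fixed $\epsilon>0$, put

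$$
\varpi_s(y)=\prod_{i,j}y_{ij}^{\phi_j\{\mu_{ij}(s,0)+\epsilon\}-1}(1-y_{ij})^{\phi_j\{1-\mu_{ij}(s,0)+\epsilon\}-1},\qquad
\varpi=\sup_{s\in I}\varpi_s,\qquad
\|p\|_*^2=\int\frac{|p|^2}{\varpi}.
$$

If $s'\in I$ is close to $s$ and $\delta$ is small, then the means of $p_{s',\delta(s'+a)}$ are within $\epsilon$ of the $\mu_{ij}(s,0)$. That density is then at least $c\varpi_s$. Every $G\in\mathcal G$ gives mass at least $c$ to such $s'$. Hence

$$
q_{\delta,G}\ge c\varpi\qquad\text{for all }G\in\mathcal G\text{ and all small }\delta. \tag{17}
$$

Evaluating the beta integrals shows that $\|p_{s,t}\|_*$ is locally bounded near any complex point $(s,t)$ at which, for some $s'\in I$,

$$
\mu_{ij}(s',0)+\epsilon<2\operatorname{Re}\mu_{ij}(s,t)<1+\mu_{ij}(s',0)-\epsilon\qquad\text{for all }i,j. \tag{18}
$$

For small $\epsilon$ and sufficiently negative $s_-$, condition (18) holds at $t=0$ along the path

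$$
\mathcal C=[s_-,s_1]\ \cup\ [s_-,\,s_-+2\pi\mathrm iQ]\ \cup\ \big([s_-,s_1]+2\pi\mathrm iQ\big).
$$

To check this, note that the means with $\ell_{jk}=0$ do not depend on $s$. For the other means we argue piece by piece.

- On $I$, take $s'=s$.
- On $[s_-,s_0]$, take $s'=s_0$. By (ii), $\gamma_j<\mu_{ij}(s,0)\le\mu_{ij}(s_0,0)<2\gamma_j-\epsilon$.
- On the vertical segment, again take $s'=s_0$. The means there converge uniformly to $\gamma_j$ as $s_-\to-\infty$.
- On the upper segment, use periodicity.

By compactness, there are a bounded domain $\Omega\supset\mathcal C$ and $t_0>0$ such that the means have no poles and $\|p_{s,t}\|_*\le C$ on $\Omega\times\{|t|<t_0\}$.

Let $\psi$ be any real function with $\int\psi^2\varpi\le1$, and set $g(s,t)=\int\psi\,p_{s,t}$. Then $|g|\le C$ on this set. The function $g$ is holomorphic when $\psi$ has compact support in the open cube, and hence for all such $\psi$ by uniform approximation. No constant below depends on $\psi$.

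**Step 3: one period.** For small $\delta>0$, put

$$
g_\delta(s)=g\{s,\delta(s+a)\},\qquad \bar g=\int g_\delta\,dG_0,\qquad \omega=\int|g_\delta-\bar g|\,dG_0.
$$

Cauchy's estimate shows that $g_\delta$ is $C$-Lipschitz on $I$, so $\sup_I|g_\delta-\bar g|\le C\omega^{1/2}$. The two-constants theorem gives $\kappa\in(0,1/2]$, independent of $\delta$, such that $|g_\delta-\bar g|\le C\omega^\kappa$ on $\mathcal C$.

For $s\in I$ and $t=\delta(s+a)$, periodicity and Taylor's theorem give

$$
g_\delta(s+2\pi\mathrm iQ)-g_\delta(s)=g(s,t+2\pi\mathrm iQ\delta)-g(s,t)=2\pi\mathrm iQ\delta\,\partial_tg(s,t)+O(\delta^2).
$$

The left side is $O(\omega^\kappa)$. Thus $|\partial_tg(s,t)|\le C(\omega^\kappa/\delta+\delta)$. A second Taylor expansion gives, for $0<\delta'\le\delta$,

$$
\sup_I|g_{\delta+\delta'}-g_\delta|\le C\delta'(\omega^\kappa/\delta+\delta). \tag{19}
$$

**Step 4: duality.** Let $\varsigma=\operatorname{sign}(g_\delta-\bar g)$. The measure with density $1+(\varsigma-\int\varsigma\,dG_0)/4$ relative to $G_0$ belongs to $\mathcal G$, and the integral of $g_\delta$ against it is $\bar g+\omega/4$. By (19),

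$$
\inf_{G\in\mathcal G}\int\psi\,(q_{\delta+\delta',G_0}-q_{\delta,G})
\le C\frac{\delta'}{\delta}\omega^\kappa+C\delta'\delta-\frac\omega4
\le C\Big(\frac{\delta'}{\delta}\Big)^{1/(1-\kappa)}+C\delta'\delta,
$$

where the last step maximizes over $\omega\ge0$. Take $\delta=(\delta')^{\kappa/2}$. Since $(1-\kappa/2)/(1-\kappa)\ge1+\kappa/2$, the right side is at most $C(\delta')^{1+\kappa/2}$.

By the projection theorem in Hilbert space, the supremum of the left side over $\psi$ is the $\|\cdot\|_*$-distance from $q_{\delta+\delta',G_0}$ to the convex set $\{q_{\delta,G}:G\in\mathcal G\}$. Together with (17), this yields $G\in\mathcal G$ with

$$
\chi^2(q_{\delta+\delta',G_0}\,\|\,q_{\delta,G})\le C(\delta')^{2+\kappa}.
$$

Choose such a $G$ for each value of $(X,A_{-k})$, and take $\delta'=cN^{-1/(2+\kappa)}$. For large $N$ we obtain two laws in $\mathcal N_\varepsilon$ with divergence at most $1/(5N)$, whose values of $\ell_{Jk}$ differ by $\delta'$. Le Cam's bound completes the proof. ∎

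### B.7 Proof of Corollary 1

Sufficiency follows from Theorem 2(b). Necessity for $\xi$ follows from Theorem 3(b).

For the relative loadings, suppose that $\underline\mu_k<2\gamma_k$. Use the design of Appendix B.5 with $H=0$ and $\ell_{jk}=0$ for all $j\ne k$. Let the coordinates of $A_{-k}$ be independent two-point variables within their allowed ranges, independent of $X$. Let $A_k$ be independent of these and uniform on $[f_k(\underline\mu_k),f_k(\overline\mu_k)]$.

Conditions (i)–(iii) of Theorem 4 hold with $v=e_k$. Reweighting the conditional density of $A_k$ by a factor in $[1/2,3/2]$ keeps the conditional covariance of $A$ given $X$ bounded above and below. Hence $\mathcal N_1\subset\mathcal P$ for large $M$, and Theorem 4 applies. ∎
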